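# Read-once branching program approximations of disjoint DNF formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Disjoint DNF formulas and read-once branching programs are standard representations for which satisfying assignments are easy to count. Under the uniform distribution, every disjoint DNF formula is approximated by a decision tree of quasi-polynomial size. We show that polynomial size is unattainable, even if the tree is replaced by a read-once branching program that only has to beat a random guess noticeably. For infinitely many $s$, there is a function $f$ such that $f$ and its complement have disjoint DNF formulas with at most $s$ terms in all, yet every read-once program of size $2^{(\log s)^{1.14}}$ agrees with $f$ on at most a $1/2+o(1)$ fraction of assignments. For error $1/s$, we give explicit disjoint formulas with at most $s$ terms that require size $2^{\Omega((\log s/\log\log s)^2)}$, nearly matching the upper bound $2^{O(\log^2 s)}$. Combined with a theorem of Ambainis, Kokainis and Kothari, the method also gives a quasi-polynomial lower bound for regular resolution refutations of hitting formulas. All the bounds are unconditional.

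*Keywords:* Read-once branching programs; Decision trees; Disjoint DNF formulas; Approximation; Lower bounds

## 1. Introduction

Disjoint DNF formulas are among the simplest representations of Boolean functions that permit exact counting. They are the case $j=1$ of the sat-$j$ formulas, in which no assignment satisfies more than $j$ terms. Mehta and Raghavan [12] showed how to find a decision tree that $\varepsilon$-approximates a function $f$ of $n$ variables given in any of six forms:

1. a decision tree,
2. an ordered binary decision diagram (OBDD),
3. a read-once branching program (ROBP),
4. a branching program of height $O(\log n)$,
5. a sat-$j$ DNF formula with $j$ constant,
6. a read-once formula.

Their algorithm takes time polynomial in the input size and in $n^{\log(m/\varepsilon)}$, where $m$ is the size of the smallest decision tree for $f$.

For OBDDs some dependence on $m$ is unavoidable, as parity shows. Sat-$j$ formulas behave better. A classical argument approximates any such formula with $s$ terms by a tree of size $2^{O(j\log^2(s/\varepsilon))}$, whatever $m$ is. One might hope to make this bound polynomial, at least by allowing a more succinct output. The other five classes all translate into ROBPs of polynomial size, so the natural question is the following.

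*Can every disjoint DNF formula be approximated by a read-once branching program of polynomial size?*

We show that the answer is no. Thus the fifth class on the list cannot be approximated in polynomial size by any of the others. Table 1 summarizes the results. Each lower bound holds for infinitely many $s$, and each upper bound is achieved by a decision tree.

**Table 1.** Logarithm of the worst-case ROBP size for disjoint DNF formulas with at most $s$ terms

| Permitted error | Lower bound | Upper bound |
|---|---|---|
| Any constant in $(0,1/2)$ | $(\log s)^{1.14}$ (Corollary 1) | $O(\log^2 s)$ |
| $1/s$ | $\Omega((\log s/\log\log s)^2)$ (Theorem 2) | $O(\log^2 s)$ |
| $0$, for terms of at most $\log s$ literals | $(\log s)^{2-\gamma}$, any fixed $\gamma>0$ (Theorem 3) | $O(\log^2 s)$ |

In the first and third rows, the complement of the hard function also has a disjoint formula with at most $s$ terms. The construction for the first row uses a randomly chosen table. With other parameters, it limits programs of size $s^c$ to an advantage of $s^{-\delta}$ over guessing, for any fixed $c$ and some $\delta=\delta(c)>0$.

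These results can be compared with two lines of earlier work. The first separates disjoint formulas from *decision trees*. Savický [16] and Kothari, Racicot-Desloges and Santha [10] obtained polynomial gaps between term width and tree height. Quadratic or nearly quadratic gaps followed [1,6,7,14]. These bounds concern worst-case inputs or specially chosen distributions. Köhler-Schindler and Steif [9] study the corresponding measures on random inputs.

Such gaps do not by themselves bound the size of an ROBP, which can forget queries that turned out to be useless. Filmus et al. [5] met the same obstacle in studying the question of Peitl and Szeider [15] whether hitting formulas are hard for resolution. They derived a quasi-polynomial bound for tree-like resolution from [1], but showed that their formulas have polynomial-size resolution refutations. Corollary 2 gives a bound of the same strength for regular resolution.

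The second line gives exponential lower bounds for ROBPs. These are known for general DNF formulas [4], for disjoint unions of OBDDs [19], and for approximating certain explicit functions [3]. They cannot carry over to approximating disjoint DNF formulas, where a quasi-polynomial upper bound holds. We know of no earlier superpolynomial ROBP lower bound for that problem.

Our method forces the program to remember its useless queries. Each hard function has a short certificate that takes many queries to locate. The certificate then selects a few variables from the *entire* input, and their parity is the value of the function. The selection is unpredictable until the search ends. By then the program has read many variables that may be selected, and it cannot read them again. Letting the input name the variable to be output is a classical device for ROBPs (see [8]). Here it is combined with a certificate much shorter than the search for it.

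Section 2 gives definitions and the upper bound. Section 3 treats constant error, and Section 4 treats inverse polynomial error and exact computation. Section 5 lists open problems.

## 2. Preliminaries

Logarithms are to base 2, and random assignments are uniform. A function $g$ is an *$\varepsilon$-approximation* of $f$ if $\Pr[f\ne g]\le\varepsilon$. We identify a satisfiable term with the subcube it defines. Its *width* is its number of literals. We use three representations.

1. *Sat-$j$ DNF formulas*, as defined above. A sat-1 formula is called *disjoint*.
2. *Subcube partitions.* A subcube partition for $f$ divides $\{0,1\}^n$ into subcubes on each of which $f$ is constant. It amounts to disjoint formulas for both $f$ and its complement. Its width is the largest width of a part. A partition of width at most $k$ has at most $2^k$ parts.
3. *ROBPs.* An ROBP is a rooted acyclic graph whose leaves are labeled 0 or 1. Every other node reads a variable and has one outgoing edge for each of its values. No path reads a variable twice. The size $|B|$ of a program $B$ is its number of nodes.

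The upper bounds in Table 1 come from a folklore argument in the style of Blum and Impagliazzo [2].

**Proposition 1.** *A sat-$j$ formula whose terms have width at most $k$ has a decision tree of height at most $jk(k+1)/2$. Hence, for $0<\varepsilon\le1/2$, a sat-$j$ formula with $s$ terms has an $\varepsilon$-approximating tree of height $O(j\log^2(s/\varepsilon))$.*

**Proof.** If the formula is not constant, choose a maximal set of terms with pairwise disjoint variable sets. These terms can be satisfied together, so there are at most $j$ of them. Query their at most $jk$ variables. By maximality, every surviving term loses a literal. The resulting formula is still sat-$j$, so induction on $k$ gives the first claim. For the second, first delete all terms of width greater than $\log(s/\varepsilon)$. □

An ROBP is *complete* if every root-to-leaf path reads every variable. In a complete ROBP, all paths from the root to a node $v$ read the same set $A_v$ of variables before arriving at $v$. The paths from $v$ read only variables outside $A_v$.

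**Proposition 2.** *An ROBP $B$ over $n$ variables has an equivalent complete ROBP of size at most $(2n+1)|B|$.*

**Proof.** For an internal node $v$, let $R_v$ be the set of variables read before $v$ on some path. For a leaf, let $R_v$ contain all variables. On each edge from $u$ to $v$, insert dummy tests of the variables in $R_v\setminus R_u$ other than the one read at $u$. Every path to $v$ now reads each variable of $R_v$ exactly once. □

Our constructions group the variables into *cells*. A cell is *touched at $v$* if it meets $A_v$. A *strategy* queries cells adaptively, learns the whole content of each queried cell, and may use randomness or stop at any time. A complete ROBP defines a deterministic strategy: query a cell when the program first reads one of its bits. Given the history of a strategy, the unqueried cells are independent and uniform.

A *packet at $v$* is a nonempty set of assignments $X\times Z$, all of whose computation paths pass through $v$. Here $X\subseteq\{0,1\}^W$ for some $W\subseteq A_v$, and $Z$ is a set of assignments to the variables outside $W$. The packet has *dimension* $|W|$, *density* $|X|/2^{|W|}$ and *hull* $\{0,1\}^W\times Z$.

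**Proposition 3.** *Let $B$ be a complete ROBP.*

*(a) On a packet $X\times Z$, the output of $B$ depends only on the $Z$ component.*

*(b) Suppose that, in some family of packets, those at the same node have disjoint hulls. Then the packets of density less than $\alpha$ have total probability at most $\alpha|B|$.*

**Proof.** After reaching $v$, the program reads no variable of $W$, which gives (a). The probability of a packet is its density times the probability of its hull. Summing at each node gives (b). □

We also use the standard Chernoff–Hoeffding bounds.

**Proposition 4.** *The average of $M$ independent $\pm1$ variables exceeds its mean by $t$ or more with probability at most $e^{-Mt^2/2}$. A sum of independent $0/1$ variables whose expectation is $K$ exceeds $2K$ with probability at most $e^{-K/3}$.*

## 3. Approximating with constant error

We first build a certificate that is expensive to locate on a random assignment. As in [10,16], we iterate a width-3 partition of the 4-cube. We use the partition

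$$*000,\quad *111,\quad 0{*}01,\quad 1{*}10,\quad 01{*}0,\quad 10{*}1,\quad 001*,\quad 110*.$$

For $b\in\{0,1\}^4$, let $e(b)$ be the position of the star in the part containing $b$. The two parts with a given star position are complementary in the other three positions.

A *gadget* of height $h$ is a complete 4-ary tree whose $4^h$ leaves are cells of $w\ge h$ bits each. An assignment gives every node of height $i$ a *value* in $\{0,1\}^{w-i}$ and a *support*, which is a set of cells.

- The value of a leaf is its content, and its support is the leaf itself.
- Suppose the children of a node have values $(b_1,y_1),\dots,(b_4,y_4)$, where $b_j$ is the first bit. The value of the node is $\bigoplus_{j\ne e(b)}y_j$. Its support is the union of the supports of the three children $j\ne e(b)$.

The value and support of the gadget are those of its root.

**Lemma 1.** *Under an assignment $x$, a node of height $i$ has a support of $3^i$ cells, and its value is the bitwise XOR of the last $w-i$ bits of these cells. The node has the same support under every $x'$ that agrees with $x$ on the first $i$ bits of each of these cells.*

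**Proof.** Use induction on $i$. The first two claims follow directly from the definition. For the last, each child $j\ne e(b)$ keeps its support under $x'$. Its bit $b_j$ is the XOR of the $i$th bits of that support, so $b_j$ is also unchanged. Hence the new vector $b$ lies in the same part of the 4-cube. □

A node is *finished* once all cells in its support have been queried. By Lemma 1, the contents of the queried cells determine whether this has happened.

**Lemma 2.** *If a strategy finishes a gadget of height $h$ with probability $p$, its expected number of queries is at least $3.5^h p$.*

**Proof.** The case $h=0$ is clear. For $h>0$, let $p_3$ be the probability that at least three children of the root finish, and $p_4$ the probability that all four do. Then $p\le p_3$. Call a run *lucky* if the root finishes at the moment when a third child finishes.

We claim that $\Pr[\text{lucky}]\le p_3/2$. Fix the strategy's random choices and all input bits except the $h$th bit of each cell. This fixes the supports of the four children. Consider a query that is about to finish a third child $j$. The first bits of the values of the two finished children are already determined. The bit $b_j$ is uniform, because it includes the $h$th bit of the cell being queried. A lucky run requires the star to be in the position of the remaining child. The two parts with that star position are complementary, so at most one value of $b_j$ achieves this. The claim follows.

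If the root finishes in a run that is not lucky, all four children finish. Thus $p_4\ge p-p_3/2$, and the expected number of finished children is at least

$$3p_3+p_4\ge2.5p_3+p\ge3.5p.$$

Apply the induction hypothesis to each child, treating the cells of the other children as randomness of the strategy. Adding the four bounds proves the lemma. □

Now let $h$ exceed a sufficiently large absolute constant, and let $r\ge2$ be even. Take $r$ gadgets of height $h$ on disjoint variables, with $w=5h$. Call the last $4h$ bits of a cell its *tag*. Put

$$n=5hr4^h,\qquad K=5hr3^h,\qquad D=2^{-11}r\,3.5^h .$$

There are $n$ variables, and the $r$ supports contain $K$ of them. Since $h$ is large, for every $r$ we have

$$24r\le r3^h\le D,\qquad 2n+1\le2^{D/32}. \tag{1}$$

The next lemma uses the standard product argument for decision trees with a separate budget for each instance [17].

**Lemma 3.** *A deterministic strategy finishes at least $r/2$ gadgets within $2D$ queries with probability at most $2^{-r}$.*

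**Proof.** Put $q=2^{-8}3.5^h$, so that $2D=rq/4$. Call a gadget *cheap* if it finishes after at most $q$ queries to its own cells. In the stated event, at least $r/4$ gadgets are cheap.

Given the history of gadget $i$, let $\phi_i$ be the largest probability with which a continuation can make it cheap. Initially $\phi_i\le2^{-8}$, by Lemma 2. A query to gadget $i$ changes only $\phi_i$ and does not increase it in conditional expectation. Therefore $\prod_{i\in T}\phi_i$ is a supermartingale for every fixed set $T$ of gadgets. It follows that all gadgets of $T$ are cheap with probability at most $2^{-8|T|}$.

A union bound over the sets of size $\lceil r/4\rceil$ gives probability at most $2^r2^{-2r}$. □

The *seed* of an assignment $x$ is the tuple $\sigma(x)\in(\{0,1\}^{4h})^r$ of gadget values. It will select a sparse parity. The selection is a variant of a small-bias space [13], used much like a locally computable extractor [18]. Write $\chi_J(z)=(-1)^{\sum_{u\in J}z_u}$.

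**Lemma 4.** *One can assign to each seed $\sigma$ a set $J(\sigma)$ of at most $2K$ variables so that the following holds. Fix any $r/2$ components of $\sigma$ arbitrarily and choose the others uniformly. Then, for every $z\in\{0,1\}^n$ of Hamming weight at least $D/4$,*

$$\mathbb E_\sigma\,\chi_{J(\sigma)}(z)\le2^{1-r}.$$

**Proof.** Put each variable into each $J(\sigma)$ independently with probability $\pi=(3/4)^h$. Each set has expected size $K$. The probability that some set has more than $2K$ elements is at most $2^{4hr}e^{-K/3}<1/2$.

Fix the $r/2$ components, their values, and $z$. The expectation in the lemma is an average of $2^{2hr}$ independent signs. Each has mean

$$(1-2\pi)^{|z|}\le e^{-\pi D/2}\le2^{-r}.$$

By Proposition 4, the average exceeds $2^{1-r}$ with probability at most $\exp(-2^{2hr-2r-1})$. This is at most $e^{-2n}$, since $h$ is large and $r\ge2$. There are at most $2^r2^{2hr}2^n\le2^{2n}$ choices to consider, and $2^{2n}e^{-2n}<1/2$. So some table $J$ meets both requirements. □

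Fix such a table, and define

$$f(x)=\bigoplus_{u\in J(\sigma(x))}x_u .$$

**Theorem 1.** *For all sufficiently large $h$ and all even $r\ge2$, the function $f$ has a subcube partition of width at most $15hr3^h$. Every ROBP of size at most $2^{r3.5^h/2^{16}}$ agrees with $f$ with probability at most $1/2+2^{1-r/2}$.*

**Proof.** For each $x$, take the subcube that fixes all bits of its support cells. By Lemma 1, these subcubes partition the cube, and the seed is constant on each. Subdivide each according to the variables in $J(\sigma)$. This gives a partition for $f$ of width at most $3K$.

The size bound in the theorem equals $2^{D/32}$. By Proposition 2 and (1), it suffices to consider a complete ROBP $B$ of size at most $2^{D/16}$.

*Dividing the cube into packets.* Let $v(x)$ be the first node on the path of $x$ at which at least $r/2$ gadgets have all their support cells touched. One step touches at most one new cell, so exactly $r/2$ gadgets are finished there. In each unfinished gadget, call the untouched support cell of least index its *key cell*. The key cells are determined by $v(x)$ and the supports.

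Declare two assignments equivalent if they have

- the same node $v(x)$,
- the same supports, and
- the same values on all bits of the support cells, except the tags of the key cells.

Consider one equivalence class, with node $v$. Let $U$ be the set of bits fixed by the third condition, and let $W=A_v\setminus U$. The key tags lie outside $A_v\cup U$.

Take a member of the class and change any bits outside $A_v\cup U$. The supports are unchanged, by Lemma 1. The path as far as $v$ is unchanged as well. These two things determine the stopping node, so the new assignment lies in the same class.

The class is therefore a packet $X\times Z$ at $v$, with $X\subseteq\{0,1\}^W$, where $Z$ fixes $U$ and leaves its other variables free. By Lemma 1, every assignment in the hull has the supports of the class. If two classes at the same node have intersecting hulls, they consequently have the same supports, key cells and fixed values, and so they coincide. Thus Proposition 3(b) applies.

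*Discarding bad packets.* Every touched cell outside the supports contributes a variable to $W$. The supports contain $r3^h\le D$ cells. So a packet of dimension less than $D$ has fewer than $2D$ touched cells. By Lemma 3, these packets have total probability at most $2^{-r}$.

By Proposition 3(b), the packets of density less than $2^{-D/8}$ have total probability at most $2^{-D/16}\le2^{-r}$. Call all remaining packets *good*.

*Correlation on a good packet.* Let $a,a'$ be independent uniform elements of $X$, extended by zeros outside $W$. A uniform element of $\{0,1\}^W$ lies within distance $|W|/4$ of a given point with probability at most $e^{-|W|/8}$. Hence

$$\Pr\bigl[\,|a\oplus a'|<D/4\,\bigr]\le2^{D/8}e^{-D/8}\le2^{-D/24}\le2^{-r}. \tag{2}$$

On the packet, the seed depends only on the $Z$ component. The values of the finished gadgets are fixed. The other $r/2$ values are independent and uniform, since each includes a free key tag.

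The output of $B$ also depends only on the $Z$ component. Conditioned on that component, the mean of $(-1)^{B+f}$ is therefore $\pm\mathbb E_a\chi_{J(\sigma)}(a)$. By the Cauchy–Schwarz inequality, (2) and Lemma 4,

$$
\begin{aligned}
\Bigl(\mathbb E\bigl[(-1)^{B+f}\mid X\times Z\bigr]\Bigr)^2
&\le\mathbb E_\sigma\bigl(\mathbb E_a\chi_{J(\sigma)}(a)\bigr)^2\\
&=\mathbb E_{a,a'}\,\mathbb E_\sigma\,\chi_{J(\sigma)}(a\oplus a')\\
&\le3\cdot2^{-r}.
\end{aligned}
$$

Averaging over all packets gives

$$\mathbb E(-1)^{B+f}\le\sqrt3\,2^{-r/2}+2^{1-r}\le4\cdot2^{-r/2}.$$

The theorem follows, since $\Pr[B=f]=\frac12+\frac12\mathbb E(-1)^{B+f}$. □

**Corollary 1.** *In each of the following statements, $s$ takes infinitely many values and $f$ has a subcube partition with at most $s$ parts.*

*(a) There are functions $f$ with which every ROBP of size at most $2^{(\log s)^{1.14}}$ agrees with probability at most $1/2+o(1)$.*

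*(b) For every constant $c$ there are $\delta>0$ and functions $f$ of $O(\log s)$ variables with which every ROBP of size at most $s^c$ agrees with probability at most $1/2+s^{-\delta}$.*

**Proof.** Put $s=2^{15hr3^h}$. For (a), take $r=2h$, let $h$ grow, and use $3^{1.14}<3.5$. For (b), fix a sufficiently large $h$ with $2^{-16}3.5^h\ge15ch3^h$. Let $r\ge4$ grow, and take $\delta=1/(60h3^h)$. □

Part (b) is optimal apart from the value of $\delta$. Some part of the partition has probability at least $1/s$. A tree of size $O(\log s)$ can answer correctly on that part and output the better constant elsewhere. Its agreement with $f$ is at least $1/2+1/(2s)$.

## 4. Approximating with small error

For inverse polynomial error, we can nearly match Proposition 1. We modify the pointer functions of Göös, Pitassi and Watson [7] (see also [6]). The pointers are spread across a whole row by a linear code, and the winning row also names a variable.

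Let $L$ be a large power of two, let $\mathbb F$ be the field with $L$ elements, and put $q=L/4$. The input has rows $0,\dots,q-1$, each with $L$ cells indexed by $\mathbb F$. Cell $(i,u)$ holds two field elements in binary: a *label* and a *tag* $y_{i,u}$. It is *marked* if its label is zero. There are $n=2qL\log L\le L^3$ Boolean variables.

For each row $i$, define

$$p_{i,j}=\sum_{u\in\mathbb F}u^jy_{i,u}\qquad(0\le j\le q+2),$$

where $0^0=1$. For $j<q$ with $j\ne i$, row $i$ *points to* cell $(j,p_{i,j})$. The triple $(p_{i,q},p_{i,q+1},p_{i,q+2})$ *names* a variable, through a fixed surjection from $\mathbb F^3$ onto the $n$ variables.

A row *wins* if it has no marked cell and every cell it points to is marked. At most one row can win. Let $f=1$ exactly when some row wins and the variable it names equals 1.

Any $q+3$ columns of the matrix $(u^j)$ form a nonsingular Vandermonde matrix. This gives the following property.

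(V) If at least $q+3$ tags of row $i$ are independent and uniform, and the others are fixed, then $(p_{i,0},\dots,p_{i,q+2})$ is uniform.

Let $B$ be a complete ROBP over these variables. Let $v(x)$ be the first node on the path of $x$ at which $qL/2$ cells are touched. Let $i(v)$ be the first of the rows with fewest touched cells at $v$. At the node $v(x)$, this row has at least $L/2\ge q+3$ untouched cells. Let $E$ be the event that row $i(v(x))$ wins.

**Lemma 5.** $\Pr[E]\ge L^{-L}$.

**Proof.** Consider the event that, in every row, the cell touched last by $B$ is the only marked cell. Each newly touched cell is uniform, and whether it is last in its row is known beforehand. So this event has probability

$$\bigl((1-1/L)^{L-1}/L\bigr)^q\ge(eL)^{-q}.$$

It implies the following event $G$: at $v(x)$, a row contains a touched marked cell if and only if all its cells are touched.

The event $G$ is determined by the cells touched at $v(x)$. Condition on any history up to that point which satisfies $G$, and put $i=i(v(x))$. Row $i$ has no marked cell with probability at least $(1-1/L)^L\ge1/4$. Independently, each other row has a marked cell with probability at least $1/L$. Given all the labels, the pointers of row $i$ are uniform by (V). If every other row has a marked cell, the pointers all hit marked cells with probability at least $L^{-(q-1)}$. Therefore

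$$\Pr[E]\ge(eL)^{-q}\cdot\tfrac14L^{-2(q-1)}\ge L^{-4q}=L^{-L}.\qquad\square$$

**Theorem 2.** *Let $L$ be a sufficiently large power of two, and put $s=L^{3L}$. The function $f$ has a disjoint DNF formula with at most $s$ terms. Every ROBP that $1/s$-approximates $f$ has size greater than*

$$2^{L^2/64}=2^{\Omega((\log s/\log\log s)^2)}.$$

**Proof.** Form a term for each row and each content of that row with no marked cell. The term fixes this content, requires the cells pointed to to be marked, and requires the named variable to be 1. Discard contradictory terms. Terms for the same row disagree on its content. Terms for different rows are disjoint because the winner is unique. There are at most $qL^{2L}\le s$ terms, and their disjunction is $f$.

Now take an ROBP of size at most $2^{L^2/64}$ and make it complete. The resulting program $B$ has size at most $(2L^3+1)2^{L^2/64}$.

Declare two assignments in $E$ equivalent if they have

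- the same node $v=v(x)$, and hence the same winning row $i=i(v)$,
- the same pointers from row $i$, and
- the same bits in row $i$, except for the tags of its untouched cells.

Fix a class, and let $Y$ be the set of these untouched tag bits. Let $U$ consist of the other bits of row $i$ and the label bits of the cells it points to. The class fixes all bits in $U$. Put $W=A_v\setminus U$, and note that $Y$ is disjoint from $A_v$.

In a member of the class, we may change the bits outside $A_v\cup U$ in any way that preserves the pointers of row $i$. The path to $v$ stays the same and row $i$ still wins, so the result belongs to the class. Hence the class is a packet $X\times Z$ with $X\subseteq\{0,1\}^W$, where $Z$ prescribes only the bits in $U$ and the pointers of row $i$. Different classes at $v$ prescribe different pointers or different bits of row $i$, so their hulls are disjoint.

Each touched cell that is outside row $i$ and is not pointed to by it contributes a variable to $W$. Thus

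$$|W|\ge L^2/8-L-q\ge L^2/16.$$

By Proposition 3(b), the packets of density less than $2^{-L^2/32}$ have total probability at most

$$(2L^3+1)2^{-L^2/64}\le\tfrac12L^{-L}.$$

By Lemma 5, the remaining packets have total probability at least $\frac12L^{-L}$.

In any remaining packet, the uniform distribution on $X$ has entropy at least $|W|/2$. By subadditivity of entropy, some variable $u\in W$ has entropy at least $1/2$. It therefore takes each value with probability at least $1/10$.

The named variable depends only on the $Z$ component. By (V), it is $u$ with probability at least $L^{-3}$. For each $Z$ component that names $u$, the output of $B$ is constant on $X$, whereas $f=x_u$. So $B$ errs on at least a $1/(10L^3)$ fraction of the packet. Altogether,

$$\Pr[B\ne f]\ge L^{-L-3}/20>1/s.\qquad\square$$

Theorem 2 does not provide a small formula for the complement of $f$. For exact computation we can have small formulas on both sides, using the following published result.

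**Proposition 5** (Ambainis, Kokainis and Kothari [1]). *For every $\gamma>0$ there is a constant $c$ such that, for infinitely many $k$, some Boolean function of at most $k^c$ variables has a subcube partition of width at most $k$ but no decision tree of height less than $k^{2-\gamma}$.*

The next lemma turns any such gap into an ROBP lower bound.

**Lemma 6.** *Let $g$ be a function of $t$ variables with a subcube partition $\Pi$ of width at most $k$ and minimum decision tree height $H\ge2$. There are $K=O(k\log t)$ and a function $f$ of $n=O(t\log t)$ variables such that $f$ has a subcube partition of width at most $K+1$, and every ROBP computing $f$ has size at least $2^{H-K-1}/(2n+1)$.*

**Proof.** Use $t$ cells. Cell $i$ has two bits $a_i,b_i$ and an $\ell$-bit tag $y_i$. Choose $\ell=O(\log t)$ with $2^\ell\ge n=t(\ell+2)$, and put $K=k(\ell+2)$.

For an assignment $x$, let $z_i=a_i\oplus b_i$. Let $S(x)$ be the set of coordinates fixed by the part of $\Pi$ containing $z$. The string $\bigoplus_{i\in S(x)}y_i$ names one of the $n$ variables through a fixed surjection, and $f(x)$ is the value of that variable.

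Let $C(x)$ be the subcube through $x$ that fixes all bits of the cells in $S(x)$. These subcubes form a partition of width at most $K$. Subdividing each by its named variable gives the required partition for $f$.

Let $B$ be a complete ROBP for $f$. We construct paths in $B$ by the following rules.

1. When $B$ first touches cell $i$, choose $z_i$ so that the minimum tree height of the current projection of $g$ drops by at most one. Such a value exists, since a tree could query $z_i$ first.
2. Choose the first bit read in that cell freely.
3. Set later bits in the cell to zero, except that the second of $a_i,b_i$ to be read is set to satisfy $a_i\oplus b_i=z_i$.
4. Stop as soon as $H-1$ cells are touched.

The free choices give $2^{H-1}$ paths, any two of which disagree on some variable they both read. Extend each path to an assignment $x$ consistent with its chosen values $z_i$. The final projection of $g$ is not constant, so $S(x)$ contains an untouched cell.

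Suppose that $|B|2^K<2^{H-1}$. Then two of these assignments, $x$ and $x'$, have the same stopping node $v$ and satisfy $C(x)=C(x')$. They differ on some variable $u\in A_v$.

Change the tag of an untouched cell in $S(x)$ so that the named variable becomes $u$. Call the assignment obtained from $x$ in this way $\tilde x$. Let $\tilde x'$ agree with $x'$ on $A_v$ and with $\tilde x$ elsewhere. The two new assignments agree on all cells of $S(x)$, and their bits $a_i,b_i$ there are those of $x$. So both name $u$, and $f(\tilde x)\ne f(\tilde x')$. But both reach $v$ and agree outside $A_v$, so $B$ gives them the same value.

This contradiction shows that $|B|\ge2^{H-K-1}$. Proposition 2 completes the proof. □

**Theorem 3.** *For every $0<\gamma<1$ and infinitely many $s$, some function has a subcube partition of width at most $\log s$, while every ROBP computing it has size at least $2^{(\log s)^{2-\gamma}}$.*

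**Proof.** Apply Proposition 5 with $\gamma/2$, and then Lemma 6. Put $s=2^{K+1}$. Then $\log s=O(k\log k)$, while the logarithm of the ROBP size is at least $k^{2-\gamma/2}-O(k\log k)$. □

A CNF formula is a *hitting formula* if no assignment falsifies two of its clauses. A resolution refutation is *regular* if no path in it resolves on the same variable twice.

**Corollary 2.** *For every $0<\gamma<1$ and infinitely many $s$, there is an unsatisfiable hitting formula with at most $s$ clauses whose regular resolution refutations all have size at least $2^{(\log s)^{2-\gamma}}$.*

**Proof.** Negate each term of the partition in Theorem 3. Every assignment falsifies exactly one of the resulting clauses. A regular refutation with $M$ clauses gives a read-once program with at most $M$ nodes that finds a falsified clause [11]. Relabel each leaf with the value of $f$ on the corresponding subcube. The resulting ROBP computes $f$. □

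## 5. Conclusions

The quasi-polynomial cost of approximating disjoint DNF formulas under the uniform distribution cannot be made polynomial by passing from decision trees to read-once branching programs. At error $1/s$, the logarithm of the worst-case size is $(\log s)^{2-o(1)}$ in both models.

At constant error, the exponent of $\log s$ lies between $1.14$ and $2$, and we have not determined it. Can a width-$k$ partition require nearly $k^2$ queries to locate the part containing a random assignment? It would also be useful to remove the factor $(\log\log s)^2$ in Theorem 2 and to make the table of Lemma 4 explicit.

Our bounds concern the size of the output. They do not address the separate question in [12] of whether an approximating tree can be found in polynomial time when the size of the smallest tree is itself a parameter.
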